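# The Number of Masks Needed for Polarization Based Phase Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract—We determine how many Fourier masks are needed to recover every signal in $\mathbb C^M$ from noiseless intensities by polarization and phase propagation. As $M\to\infty$, the answer is $(3+o(1))\log M/\log\log M$. It is attained by an explicit graph on a Gabor frame, which improves on the $O(\log M)$ masks of Bandeira, Chen and Mixon and of Salanevich and Pfander. We then allow any method that infers phases from linear relations among at most $k$ frame coefficients. For fixed $k\ge3$ and masks without zero entries, the least number of masks is $(\frac1{k-2}+o(1))\log M/\log\log M$. For arbitrary masks the order of growth is the same.**

## I. INTRODUCTION

A diffraction experiment records the intensity of a wave but not its phase. To make up for this loss, one can repeat the experiment with several known masks. For a signal $x\in\mathbb C^M$ and masks $w_1,\dots,w_L\in\mathbb C^M$, the data are the $LM$ numbers

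$$|\langle x,M_\ell w_a\rangle|,\qquad 1\le a\le L,\quad \ell\in\mathbb Z_M,$$

where $M_\ell w(m)=e^{2\pi i\ell m/M}w(m)$. The task is to find $x$ up to a unimodular factor. Each mask costs one exposure, so $L$ should be small.

The polarization method of Alexeev, Bandeira, Fickus and Mixon [3] measures relative phases along the edges of a graph and propagates them through the nonzero coefficients. Bandeira, Chen and Mixon [5] implemented it with $O(\log M)$ masks. Salanevich and Pfander [16], [14] obtained the same bound when the vertex masks are time shifts of one window, and Salanevich [15] gave a multi-window version. These constructions use a set $C\subset\mathbb Z_M$ of frequency offsets that gives the graph a large spectral gap. By [5, Theorem 11], a gap above $\varepsilon$ forces $|C|\ge\log M/(2+\log(1/\varepsilon))$. This was offered there as evidence that polarization needs the factor $\log M$.

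Other methods have different costs. PhaseLift recovers a fixed signal with high probability from $O(\log M)$ random masks [11], improving on [9]. Bodmann and Hammen [6] recover every signal from three oversampled patterns, which amount to six masks in our model. Their algorithm first interpolates each entire pattern, whereas polarization compares only a few coefficients at a time. Our subject is the cost of this locality, and our lower bounds are not bounds for injectivity.

Write

$$Y=\frac{\log M}{\log\log M}.$$

We prove the following statements about exact recovery of all signals as $M\to\infty$.

(i) Polarization with phase propagation needs $(3+o(1))Y$ masks, and this number suffices. The lower bound allows arbitrary vertex masks and any graph invariant under frequency shifts. The upper bound uses an explicit graph and any full spark Gabor frame with a suitable number of time shifts.

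(ii) The graphs used in [5], [16], [14] need at least a constant multiple of $\log M$ masks, however the offsets and the number of vertex masks are chosen.

(iii) Fix $k\ge3$, and allow phases to be inferred in any way from the magnitudes and all linear relations with at most $k$ terms. For masks without zero entries, the least number of masks is $(\frac1{k-2}+o(1))Y$. If zero entries are allowed, at least $(\frac1{k-1}-o(1))Y$ are needed. The construction here uses generic vertex masks rather than shifts of one window.

The lower bound behind (iii) holds for all $k$. It shows that a bounded number of masks requires relations with $\Omega(\log M)$ terms.

Section II contains the graph estimates. Section III proves (i) and (ii), and Section IV proves (iii).

## II. POLARIZATION AND CONNECTIVITY

We write $e(\alpha)=e^{2\pi i\alpha}$, $\omega=e(1/3)$ and $[K]=\{1,\dots,K\}$. The distance from $\alpha$ to the nearest integer is $\|\alpha\|$, and logarithms are natural. The method of [3] rests on the identity

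$$\bar uv=\frac13\sum_{j=0}^2\omega^j|u+\omega^{-j}v|^2,\qquad u,v\in\mathbb C.\tag{1}$$

**Definition II.1.** A *polarization design* consists of vertex masks $g_1,\dots,g_K\in\mathbb C^M$ and a list of $R$ triples $(a,a',c)\in[K]^2\times\mathbb Z_M$. We call $c$ the *offset* of the triple. Each triple contributes three masks $g_a+\omega^jM_cg_{a'}$, $j=0,1,2$, so the design has $L=K+3R$ masks.

Its graph has vertex set $[K]\times\mathbb Z_M$, and each triple contributes the $M$ edges joining $(a,\ell)$ to $(a',\ell+c)$. Repeated edges and masks are counted with multiplicity. The set $\{a\}\times\mathbb Z_M$ is *row* $a$. The vertex $(a,\ell)$ carries the vector $M_\ell g_a$ and the coefficient $z_x(a,\ell)=\langle x,M_\ell g_a\rangle$.

The design is *complete* if the following holds for every $x\ne0$. After the vertices with $z_x=0$ are deleted, the vectors of some connected component, together with those of the deleted vertices, span $\mathbb C^M$.

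By (1), the data determine $z_x$ on each component up to one phase. Completeness says that one component then determines $x$ through a linear system. Allowing the deleted vertices to take part only strengthens our lower bound. Our construction does not need them.

### A. Cuts for a small set of offsets

Pigeonhole and counting obstructions to expansion are well known for abelian Cayley graphs and lifts [8], [1], [5]. We need a form that produces small pieces with a very small boundary. Put

$$s(N)=\lceil4\log(8N^2)\rceil.$$

**Lemma II.2.** *Let $C\subset\mathbb Z_M$ have at most $r$ nonzero elements. Let $N\ge1$ and $Q\ge4$ be integers with $M\ge40N^2Q^r$, and put $s=s(N)$. There are $\theta_1,\dots,\theta_s\in\mathbb Z_M$ and functions $\psi_j:\mathbb Z_M\to\{\pm1\}$, with $\psi_j(\ell)$ depending only on $\theta_j\ell \bmod M$, such that:*

*(a) $\|\theta_jc/M\|\le1/Q$ for all $c\in C$ and all $j$;*

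*(b) each set $\partial_j=\{\ell:\psi_j(\ell+c)\ne\psi_j(\ell)\text{ for some }c\in C\}$ has at most $4M/Q$ elements;*

*(c) each level set of $(\psi_1,\dots,\psi_s)$, called a cell, has at most $M/(2N)$ elements.*

*Proof.* Divide $\mathbb R/\mathbb Z$ into $Q$ equal arcs. Classify $\theta\in\mathbb Z_M$ by the arcs containing $\theta c/M$ for the nonzero $c\in C$. Some class $\Theta$ has at least $40N^2$ elements.

Choose $\theta',\theta''\in\Theta$ and $u\in\mathbb R/\mathbb Z$ uniformly and independently, and put $\theta=\theta'-\theta''$. Let $\psi(\ell)=1$ if $u+\theta\ell/M\in[0,\frac12)$ modulo 1, and $\psi(\ell)=-1$ otherwise. Let $(\theta_j,\psi_j)$ be $s$ independent copies of this pair. Property (a) always holds.

Let $p$ be the order of $\theta$, and let $\alpha=\max_{c\in C\cup\{0\}}\|\theta c/M\|\le1/Q$. Then $\alpha$ is a multiple of $1/p$. A change of sign at $\ell$ requires

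$$u+\theta\ell/M\in[-\alpha,\alpha)\cup[\tfrac12-\alpha,\tfrac12+\alpha).$$

As $\ell$ varies, the left side is uniformly distributed on $p$ equally spaced points. So the inclusion holds for at most $4\alpha M$ values of $\ell$, which gives (b).

For (c), put

$$f(v)=\mathbb E\cos(2\pi\theta v/M)=|\mathbb E\,e(\theta'v/M)|^2.$$

By Parseval's identity the mean of $f$ on $\mathbb Z_M$ is $1/|\Theta|$. Hence $f(v)\le1/5$ outside a set of density at most $5/|\Theta|$. Whenever $f(v)\le1/5$,

$$\mathbb P\big(\psi(\ell+v)\ne\psi(\ell)\big)=2\,\mathbb E\|\theta v/M\|\ge\frac{1-f(v)}\pi>\frac14 .$$

The expected fraction of ordered pairs lying in a common cell is therefore at most

$$(3/4)^s+5/|\Theta|\le1/(4N^2).$$

This fraction is the sum of the squared densities of the cells, so some outcome satisfies (c). ∎

### B. An explicit graph

The spectral gap of a random Cayley graph of $\mathbb Z_M$ with few generators is studied in [10], where the scale $M^{-1/d}$ is proposed for its edge expansion with $d$ generators. We construct explicit offsets and estimate cuts directly. Small primes were used to build sets with small Fourier coefficients in [2].

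Assume that $M$ is large, and put

$$\lambda=\log\log M,\qquad n=\Big\lfloor\frac Y{\lambda^8}\Big\rfloor,\qquad t=\Big\lceil\frac Y\lambda\Big\rceil,\qquad \nu=\Big\lceil\frac{\log M}{2\log n}\Big\rceil .$$

Take the first $\nu+t$ primes in $(n^2,2n^2]$. There are enough of them by the prime number theorem. Let $c_1,\dots,c_d$ list the numbers

$$\lfloor M/p\rfloor,\qquad\lfloor nM/p\rfloor$$

for these primes $p$, followed by $t$ copies of 1. Since $\log n\sim\lambda$,

$$d=2\nu+3t=(1+o(1))Y.\tag{2}$$

**Lemma II.3.** *For every nonzero $\theta\in\mathbb Z_M$, at least $t$ indices $i$ satisfy $\|\theta c_i/M\|\ge1/(4n)$.*

*Proof.* Represent $\theta$ by an integer with $0<|\theta|\le M/2$. If $|\theta|\ge M/(4n)$, the copies of 1 suffice. Suppose that $|\theta|<M/(4n)$.

A product of $\nu$ of our primes exceeds $M$, so at least $t$ of them do not divide $\theta$. Let $p$ be one of these. Either $\|\theta/p\|\ge1/(2n)$, or

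$$\|n\theta/p\|=n\|\theta/p\|\ge n/p\ge1/(2n).$$

Rounding $M/p$ and $nM/p$ changes these quantities by at most $|\theta|/M<1/(4n)$. Thus one of the two offsets belonging to $p$ has the required property. ∎

Let $K=2^h$ satisfy $Y/\lambda^2<K\le2Y/\lambda^2$, and identify $[K]$ with the cube $\{0,1\}^h$. Take one *cube triple* $(a,a',0)$ for each edge $\{a,a'\}$ of the cube. Their number is $Kh/2=o(Y)$. They tie the rows together well enough that each $c_i$ needs to be used in only one triple.

**Lemma II.4.** *Let $M$ be sufficiently large. Form a graph from the cube triples and from triples $(a_i,a_i',c_i)$, $1\le i\le d$, where each row occurs at most $\lambda^3$ times among the $a_i$ and $a_i'$. After any set of at most $\lambda^3M$ edges is removed, some component has at least $KM/2$ vertices.*

*Proof.* Put $\sigma=\lambda^3$. Let $\delta(u,v)$ be 0 if $u$ and $v$ lie in the same remaining component, and 1 otherwise. This function satisfies the triangle inequality. So does

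$$\Delta(a,a')=\frac1M\sum_\ell\delta\big((a,\ell),(a',\ell)\big).$$

The sum of $\Delta$ over the edges of the cube is at most $\sigma$.

Join two independent uniform points of the cube by correcting their coordinates in order, as in [17]. Each edge is used with probability $1/K$. So the mean of $\Delta$ over all pairs is at most $\sigma/K$, and some row $a_*$ satisfies

$$\sum_a\Delta(a_*,a)\le\sigma.\tag{3}$$

Define

$$D(c)=\frac1M\sum_\ell\delta\big((a_*,\ell),(a_*,\ell+c)\big).$$

If $\sigma_iM$ edges of the $i$th triple were removed, then $D(c_i)\le\Delta(a_*,a_i)+\sigma_i+\Delta(a_*,a_i')$. Summing and using (3) gives

$$\sum_iD(c_i)\le\sigma^2+\sigma.\tag{4}$$

The components partition row $a_*$ into sets $A\subset\mathbb Z_M$. Put

$$\mu(\theta)=\sum_A\Big|\frac1M\sum_{\ell\in A}e(-\theta\ell/M)\Big|^2.$$

By Parseval's identity, $\mu$ has total mass 1 and

$$D(c)=\sum_\theta\mu(\theta)\big(1-\cos(2\pi\theta c/M)\big).$$

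If $\|\alpha\|\ge1/(4n)$, then $|\sum_{j=0}^{4n-1}e(j\alpha)|\le1/(2\|\alpha\|)\le2n$. The triangle inequality also gives $D(jc)\le jD(c)$. By Lemma II.3,

$$2n\sum_iD(c_i)\ \ge\ \sum_i\frac1{4n}\sum_{j=0}^{4n-1}D(jc_i)\ \ge\ \frac t2\,\big(1-\mu(0)\big).$$

Together with (4), this yields

$$1-\mu(0)\le\frac{4n(\sigma^2+\sigma)}t=O(1/\lambda).$$

Since $\mu(0)=\sum_A(|A|/M)^2$, some $A$ has at least $3M/4$ elements. Its component contains at least $(3/4-\Delta(a_*,a))M$ vertices of row $a$. By (3), it has at least $(3K/4-\sigma)M\ge KM/2$ vertices. ∎

## III. OPTIMAL POLARIZATION FOR TIME-FREQUENCY STRUCTURED MEASUREMENTS

### A. Lower bound

**Proposition III.1.** *A complete polarization design with $K$ vertex masks and $r$ distinct nonzero offsets satisfies*

$$M<40K^2\big(16K\,s(K)\big)^r.\tag{5}$$

*Proof.* Suppose not. Apply Lemma II.2 to the offsets, with $N=K$ and $Q=16Ks(K)$. The set $[K]\times\bigcup_j\partial_j$ has at most $M/4$ vertices. The signals whose coefficients vanish there form a space $X$ of dimension at least $3M/4$.

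A complex vector space is not a finite union of proper subspaces. We can therefore choose $x\in X\setminus\{0\}$ so that a coefficient vanishes at $x$ only if it vanishes on all of $X$.

No $\psi_j$ changes along an edge between nonzero vertices. Thus each component lies over one cell and has at most $M/2$ vertices. For any component, some nonzero $y\in X$ is orthogonal to all its vectors. By the choice of $x$, this $y$ is also orthogonal to the vectors of all deleted vertices. The design is not complete. ∎

In [5], [16] and [14], the vertices $(a,\ell)$ and $(a',\ell')$ are joined whenever $\ell'-\ell\in C$, where $C=-C$ and $0\notin C$.

**Corollary III.2.** *Every complete design with a graph of this form has at least $c\log M$ masks, where $c>0$ is an absolute constant.*

*Proof.* Here $R\ge K^2|C|/2$ and $r\le|C|$, so $L\ge K(r+1)$. By (5), $\log M=O((r+1)\log(2K))=O(L)$. ∎

### B. Construction

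Let $T_j\zeta(m)=\zeta(m-j)$. A frame in $\mathbb C^M$ is *full spark* if any $M$ of its vectors are linearly independent. We use the following theorem, due to Lawrence, Pfander and Walnut [12] for prime $M$ and to Malikiosis [13] in general.

**Theorem III.3.** *For every $M$ and almost every $\zeta\in\mathbb C^M$, the Gabor frame $\{M_\ell T_j\zeta\}_{j,\ell\in\mathbb Z_M}$ is full spark.*

The exceptional windows are the zeros of a nonzero polynomial. The conclusion therefore also holds almost surely for the random unimodular windows of [16].

Take the parameters of Section II-B. Choose any $F\subset\mathbb Z_M$ with $|F|=K$, and any $\zeta$ for which $\{M_\ell T_j\zeta\}_{j\in F,\,\ell\in\mathbb Z_M}$ is full spark. Use the shifts $T_j\zeta$, $j\in F$, as vertex masks. Use the cube triples and the triples $(a_i,a_i,c_i)$, where $a_1,\dots,a_d$ run cyclically through the rows.

**Theorem III.4.** *For sufficiently large $M$ this design is complete, and it has $(3+o(1))Y$ masks. Every complete polarization design has at least $(3-o(1))Y$ masks.*

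*Proof.* By (2), the number of masks is $K+3(Kh/2+d)=(3+o(1))Y$. Each row occurs at most $2\lceil d/K\rceil=O(\lambda^2)$ times in the triples $(a_i,a_i,c_i)$, and every vertex has degree $O(\lambda^2)$.

By full spark, a nonzero signal has fewer than $M$ zero vertices. Removing their edges removes $O(\lambda^2M)$ edges. Lemma II.4 gives a component with at least $KM/2\ge M$ vertices. They are all nonzero, since the zero vertices are now isolated, and their vectors span $\mathbb C^M$.

For the lower bound, consider any complete design. We may assume $K\le L\le\log M$. Then $\log(16Ks(K))\le(1+o(1))\lambda$, so (5) gives $r\ge(1-o(1))Y$. Finally, $L\ge3r$. ∎

The reconstruction algorithm is that of [16]. Only the graph and the number of time shifts have changed.

## IV. PHASE RETRIEVAL FROM SHORT RELATIONS

One might hope to save masks by sharing them between edges, by combining more than two coefficients, or by solving all local constraints at once. The following definition permits all of these. For arbitrary masks $w_1,\dots,w_L$, write $z_x(a,\ell)=\langle x,M_\ell w_a\rangle$.

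**Definition IV.1.** A *$k$-relation* is an equation

$$\sum_j\alpha_j\,z(a_j,c_j)=0\tag{6}$$

with at most $k$ terms that holds for $z=z_x$ for every $x\in\mathbb C^M$. An array $z:[L]\times\mathbb Z_M\to\mathbb C$ is *$k$-consistent* if it satisfies all $k$-relations.

The masks are *$k$-local* if every $x\ne0$ admits a set $I\subset[L]\times\mathbb Z_M$ with two properties. The vectors $M_\ell w_a$, $(a,\ell)\in I$, span $\mathbb C^M$. Every $k$-consistent array $z$ with $|z|=|z_x|$ agrees on $I$ with a unimodular multiple of $z_x$.

By (1), the masks of a complete polarization design are 3-local. At the other extreme, relations with at most $M+1$ terms generate all linear relations. So $(M+1)$-locality is the same as injectivity up to a global phase.

### A. Lower bound

There may be very many $k$-relations, with unrelated offsets. We show that, on a suitable coset, at most $L$ of them and their translates imply nearly all the others.

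**Proposition IV.2.** *Let $k\ge3$, and suppose that $L$ masks are $k$-local. Put $s=s(L)$ and $Q=8s(s+2)L$. Then*

$$M<40L^2Q^{\kappa L},\tag{7}$$

*where $\kappa=k-2$ if no mask has a zero entry, and $\kappa=k-1$ in general.*

*Proof.* Assume that (7) fails.

*Step 1: Choosing relations.* Write any array as

$$z(a,\ell)=\sum_m u_a(m)\,e(-\ell m/M),\qquad u(m)\in\mathbb C^L.$$

For $z_x$ we have $u_a(m)=x(m)\overline{w_a(m)}$. The *symbol* of (6) is the row vector $v(m)$ with entries

$$v_a(m)=\sum_{j:\,a_j=a}\alpha_j\,e(-c_jm/M).$$

Adding $\ell$ to all the $c_j$ gives another $k$-relation, which we call a translate. An array satisfies all translates of (6) exactly when $v(m)u(m)=0$ for every $m$.

Let $\mathcal V(m)$ be the span of the symbols of all $k$-relations at $m$. An array is $k$-consistent exactly when $\mathcal V(m)$ annihilates $u(m)$ for every $m$. In particular, $\mathcal V(m)$ annihilates $(\overline{w_a(m)})_a$.

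Let $\rho\le L$ be the maximum of $\dim\mathcal V(m)$, attained at $m_0$. Choose $\rho$ relations whose symbols are independent at $m_0$. Let $A(m)$ be the $\rho\times L$ matrix of their symbols.

*Step 2: Reducing the number of offsets.* Form a bipartite multigraph on the chosen relations and the masks. A term $z(a_j,c_j)$ gives an edge from its relation to $a_j$, labelled $c_j$.

Translating a relation adds a constant to its labels. Replacing a mask by a frequency shift only reindexes its row, and subtracts a constant from its labels. These operations preserve the hypotheses and all ranks. Working outward from a root in each component, we use them to make all labels on a spanning forest zero.

A component with $\rho'\ge1$ relations and $L'$ masks has at most

$$k\rho'-(\rho'+L'-1)$$

edges outside the forest. Independence gives $\rho'\le L'$, so this is at most $(k-1)\rho'$. If the masks have no zero entries, the $\rho'$ symbols at $m_0$ annihilate a nonzero vector in $\mathbb C^{L'}$. Then $\rho'\le L'-1$, and the bound improves to $(k-2)\rho'$.

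Thus there are at most $\kappa L$ nonzero labels. Apply Lemma II.2 to the set of labels, with $N=L$. Let $H$ be the subgroup generated by $\theta_1,\dots,\theta_s$.

*Step 3: The rank on $m_0+H$.* We claim that

$$\sum_{m\in m_0+H}\big(\rho-\operatorname{rank}A(m)\big)\le\frac{2sL|H|}Q.\tag{8}$$

Fix $m$ and $j$, and let $p$ be the order of $\theta_j$. By Lemma II.2(a), each label $c$ satisfies $\theta_jc/M\equiv n_c/p \pmod 1$ for an integer $n_c$ with $|n_c|\le p/Q$. Therefore

$$A(m+i\theta_j)=\tilde A(e(-i/p)),\qquad0\le i<p,$$

where $\tilde A$ is a matrix of Laurent polynomials with exponents in $[-p/Q,p/Q]$.

Choose a square submatrix of size $\operatorname{rank}A(m)$ that is nonsingular at 1. Its determinant has at most $2Lp/Q$ nonzero roots, counted with multiplicity. The corank of this submatrix at a point is at most the order of vanishing of its determinant there. Hence

$$\frac1p\sum_{i=0}^{p-1}\operatorname{rank}A(m+i\theta_j)\ge\operatorname{rank}A(m)-\frac{2L}Q.$$

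Start at $m_0$ and add independent uniform multiples of $\theta_1,\dots,\theta_s$. The result is uniform on $m_0+H$, and each step lowers the expected rank by at most $2L/Q$. This proves (8).

*Step 4: Consistent changes of sign.* Let $X$ be the space of signals supported in $m_0+H$. It has dimension $|H|$. The subgroup

$$H^\perp=\{\ell:\theta_j\ell\equiv0\bmod M\text{ for all }j\}$$

has index $|H|$. An array has $u$ supported in $m_0+H$ exactly when

$$z(a,\ell+\ell')=e(-\ell'm_0/M)\,z(a,\ell)\qquad(\ell'\in H^\perp).\tag{9}$$

Each $\psi_j$ is constant on the cosets of $H^\perp$. So for $x\in X$, both $z_x$ and the arrays $(\psi_jz_x)(a,\ell)=\psi_j(\ell)z_x(a,\ell)$ satisfy (9).

Fix $j$. If $\ell\notin\partial_j$, then $\psi_jz_x$ satisfies the translate by $\ell$ of each chosen relation. The set $\partial_j$ consists of at most $4|H|/Q$ cosets of $H^\perp$. By (9), each chosen relation needs only one linear condition on $x$ for each of these cosets. Thus at most $4L|H|/Q$ conditions ensure that $\psi_jz_x$ satisfies $A(m)u(m)=0$ for all $m$.

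The rows of $A(m)$ lie in $\mathcal V(m)$, and $\dim\mathcal V(m)\le\rho$. So at most $\rho-\operatorname{rank}A(m)$ further linear conditions on $x$ ensure that $\mathcal V(m)$ annihilates $u(m)$. These are needed only for $m\in m_0+H$.

Using (8) and summing over $j$, we impose at most

$$\frac{s(4+2s)L|H|}Q=\frac{|H|}4$$

conditions. We obtain a subspace $X'\subset X$ of dimension at least $3|H|/4$ on which all the arrays $\psi_jz_x$ are $k$-consistent.

*Step 5: The contradiction.* Choose $x\in X'\setminus\{0\}$ so that a coefficient vanishes at $x$ only if it vanishes on all of $X'$. Let $I$ be as in Definition IV.1. Since $|\psi_jz_x|=|z_x|$, each $\psi_j$ is constant on the part of $I$ where $z_x\ne0$. That part therefore lies over one cell.

A cell consists of at most $|H|/(2L)$ cosets of $H^\perp$. By (9), at most $|H|/2$ linear conditions on $y\in X'$ make $z_y$ vanish over that cell in all $L$ rows. Some nonzero $y\in X'$ satisfies them. By the choice of $x$, the array $z_y$ also vanishes on the rest of $I$. So the vectors indexed by $I$ do not span, a contradiction. ∎

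In particular, (7) gives $kL\log(2L)\ge c\log M$ with an absolute constant $c>0$, for arbitrary masks and all $k\ge3$.

### B. Construction and algorithm

We now arrange for a single mask to carry $k-2$ offsets. Its intensities at neighbouring frequencies will supply the equations for the unknown relative phases.

Fix $k\ge3$ and let $M$ be large. Implied constants may depend on $k$. Keep the parameters of Section II-B, and put

$$q=k-1,\qquad B=q^2.$$

Split $c_1,\dots,c_d$ into $E=\lceil d/(q-1)\rceil$ groups of size $q-1$, padding the last with copies of 1. Denote the offsets of group $\gamma$ by $c_{\gamma,1},\dots,c_{\gamma,q-1}$, and put $c_{\gamma,0}=0$. Running cyclically through the rows, assign distinct rows $a_{\gamma,0},\dots,a_{\gamma,q-1}$ to each group. Each row belongs to at most

$$b=\lceil qE/K\rceil=O(\lambda^2)$$

groups. Given $g=(g_1,\dots,g_K)\in\mathbb C^{KM}$, use the following masks:

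1. the vertex masks $g_a$;
2. the masks $g_a+2\omega^jg_{a'}$ for each cube triple $(a,a',0)$, and $g_a+2\omega^jM_1g_a$ for each row $a$, where $j=0,1,2$;
3. one mask $\sum_{i=0}^{q-1}M_{c_{\gamma,i}}g_{a_{\gamma,i}}$ for each group $\gamma$.

Their number is

$$4K+\frac{3Kh}2+E=\Big(\frac1{k-2}+o(1)\Big)Y.\tag{10}$$

For almost every $g$, none of them has a zero entry. The factor 2 ensures this for $g_a+2\omega^jM_1g_a$.

For a signal $x$, the *block* $(\gamma,\ell)$ is the $q\times B$ matrix with entries

$$z_x(a_{\gamma,i},\ \ell+c_{\gamma,i}+j),\qquad0\le i<q,\quad0\le j<B.$$

A matrix with columns $v_0,\dots,v_{B-1}$ is *regular* if the matrices $v_jv_j^*$ span $\mathbb C^{q\times q}$, and *singular* otherwise. Matrices of the form $vv^*$ do span this space. Hence the singular matrices are the zeros of a nonzero real polynomial, namely the squared modulus of a determinant.

We must bound the number of singular blocks for all signals at once. For $S\subset\mathbb Z_M$ with $|S|>B$, let $U_\ell\subset\mathbb C^S$ be the span of the functions

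$$m\mapsto e(-(\ell+j)m/M),\qquad 0\le j<B.$$

The next proof uses a rescaling in the manner of Forster [7].

**Lemma IV.3.** *For every subspace $W\subset\mathbb C^S$, at most $BM\dim W/|S|$ values of $\ell$ satisfy $U_\ell\cap W\ne\{0\}$.*

*Proof.* Let $V=(e(-jm/M))_{m\in S,\,0\le j<B}$. Its $B\times B$ minors $\det V_J$ are nonzero Vandermonde determinants. For $\tau\in\mathbb R^S$, put $\Gamma=\operatorname{diag}(\exp\tau_m)$. By the Cauchy–Binet formula,

$$f(\tau):=\log\det(V^*\Gamma V)=\log\sum_{|J|=B}|\det V_J|^2\exp\Big(\sum_{m\in J}\tau_m\Big).$$

If $\sum_m\tau_m=0$ and $\tau\ne0$, the sum of the $B$ largest entries of $\tau$ is positive. By homogeneity and compactness, $f$ tends to infinity on this hyperplane as $|\tau|\to\infty$. It therefore has a minimum there, at which all partial derivatives are equal.

These derivatives are the diagonal entries of

$$P_0=\Gamma^{1/2}V(V^*\Gamma V)^{-1}V^*\Gamma^{1/2},$$

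the orthogonal projection onto $\Gamma^{1/2}U_0$. So they all equal $B/|S|$.

The projection $P_\ell$ onto $\Gamma^{1/2}U_\ell$ is obtained by conjugating $P_0$ with a modulation. Summing over $\ell$ cancels the off-diagonal entries and gives $\sum_\ell P_\ell=(BM/|S|)\,\mathrm{Id}$. If $P$ is the orthogonal projection onto $\Gamma^{1/2}W$, then

$$\sum_\ell\operatorname{tr}(P_\ell P)=BM\dim W/|S|.$$

Every term is nonnegative, and it is at least 1 when $U_\ell\cap W\neq\{0\}$. ∎

We combine this with a dimension count of the kind used in [4].

**Lemma IV.4.** *For almost every $g$, the vertex frame $\{M_\ell g_a\}$ is full spark, and every $x\ne0$ satisfies the following.*

*(a) If $|\operatorname{supp}x|\le B$, some row of the vertex frame has no zero coefficient.*

*(b) If $|\operatorname{supp}x|>B$, at most $2bqB^2M$ blocks are singular.*

*Proof.* Each maximal minor of the vertex frame is a polynomial in $g$. It is nonzero by Theorem III.3, since we may take the $g_a$ to be distinct shifts of one window. This proves full spark.

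Let $S=\operatorname{supp}x$, and suppose that $|S|\le B\le K$. If each of the first $|S|$ rows had a zero, at positions $\ell_a$, then

$$\det\big(\overline{g_a(m)}\,e(-\ell_am/M)\big)_{a\le|S|,\ m\in S}=0.$$

There are finitely many such equations, and each defines a null set of $g$. This proves (a).

Now let $|S|>B$. Call a set $\mathcal B$ of block indices *$S$-free* if, for each row $a$, the spaces

$$U_{\ell+c_{\gamma,i}},\qquad(\gamma,\ell)\in\mathcal B,\quad a_{\gamma,i}=a,$$

form a direct sum. Fix $S$ and an $S$-free set $\mathcal B$ with $|\mathcal B|>2|S|$.

For each $x$ with support $S$, the vectors $(x(m)\overline{g_a(m)})_{m\in S}$ range independently over $\mathbb C^S$ as $g$ varies. So the real-linear map from $g$ to the blocks in $\mathcal B$ is onto. The set of $g$ for which all these blocks are singular therefore has real codimension at least $|\mathcal B|$.

It follows that the semialgebraic set of such pairs $(x,g)$ has dimension at most

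$$2|S|+2KM-|\mathcal B|<2KM.$$

Its projection to the space of $g$ is a null set. Discard these null sets for the finitely many choices of $S$ and $\mathcal B$.

For any remaining $g$ and any $x$ with support $S$, take a maximal $S$-free set $\mathcal B$ of singular blocks. Let $W_a$ be its direct sum in row $a$. Then

$$\sum_a\dim W_a=qB|\mathcal B|\le2qB|S|.$$

The rows of a group are distinct. By maximality, every singular block $(\gamma,\ell)$ therefore has an index $i$ with $U_{\ell+c_{\gamma,i}}\cap W_{a_{\gamma,i}}\ne\{0\}$. By Lemma IV.3, the number of singular blocks is at most

$$\sum_a b\,\frac{BM\dim W_a}{|S|}\le2bqB^2M.$$

This proves (b). ∎

**Theorem IV.5.** *Fix $k\ge3$. As $M\to\infty$, the least size of a $k$-local family of masks without zero entries is*

$$\Big(\frac1{k-2}+o(1)\Big)\frac{\log M}{\log\log M}.$$

*The construction above attains this size for almost every $g$. If zero entries are allowed, every $k$-local family has at least $(\frac1{k-1}-o(1))\log M/\log\log M$ masks.*

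*Proof.* For the lower bounds we may assume $L\le\log M$. Then $\log Q\le(1+o(1))\lambda$ in (7), which gives $\kappa L\ge(1-o(1))Y$.

By (10), it remains to show that the construction is $k$-local when $g$ satisfies Lemma IV.4. Let $x\ne0$, and let $z$ be $k$-consistent with $|z|=|z_x|$. On the nonzero vertices define the unimodular function $\phi=z/z_x$.

The masks of type 2 give 3-relations. By (1), $\phi$ takes the same value at the ends of any cube edge whose ends are both nonzero. The same holds for consecutive nonzero vertices in a row.

If $|\operatorname{supp}x|\le B$, then $\phi$ is constant on a row without zeros. This row spans $\mathbb C^M$, and we take it as $I$.

Otherwise, call a block *good* if it is regular and has no zero entry. There are fewer than $M$ zero vertices, and each lies in at most $bB$ blocks. So at most $(bB+2bqB^2)M=O(\lambda^2M)$ blocks are not good.

Consider a good block with columns $v_j$. On its $i$th row, $\phi$ has a constant value $\phi_i$. The mask of its group gives relations with $q+1=k$ terms. Since $z$ satisfies these and has the measured magnitudes,

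$$\Big|\sum_i\phi_iv_j(i)\Big|^2=\Big|\sum_iv_j(i)\Big|^2,\qquad0\le j<B.$$

Equivalently,

$$\sum_{i,i'}(\phi_i\overline{\phi_{i'}}-1)\,(v_jv_j^*)_{ii'}=0,\qquad0\le j<B.\tag{11}$$

Regularity now gives $\phi_0=\dots=\phi_{q-1}$.

Form the graph of Lemma II.4 with the triples $(a_{\gamma,0},a_{\gamma,i},c_{\gamma,i})$, $1\le i<q$, omitting the padding. Each row occurs at most $qb=O(\lambda^2)$ times. Remove the cube edges at zero vertices. For each block $(\gamma,\ell)$ that is not good, remove the edges of group $\gamma$ that start at $(a_{\gamma,0},\ell)$.

In total $O(\lambda^2M)$ edges are removed. Every remaining edge joins nonzero vertices with the same value of $\phi$. Lemma II.4 gives a component with at least $M$ vertices. It spans $\mathbb C^M$ by full spark, and we take it as $I$. ∎

The proof gives a reconstruction algorithm that uses polynomially many arithmetic operations.

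ALGORITHM 1 (RECONSTRUCTION FROM SHORT RELATIONS):

1) Use (1) to find the relative phases of nonzero vertices along cube edges and at consecutive positions in each row.
2) For each block without zeros, this determines every row up to a unimodular factor. Test regularity, which does not depend on these factors.
3) For each good block, use the $B$ corresponding intensities of its group mask to solve for the ratios of these factors. As in (11), this is a nonsingular $B\times B$ linear system.
4) Propagate the relative phases through a largest component of the resulting graph.
5) Solve the linear system for $x$ on that component.

### C. Remarks

All our results concern noiseless data, and we make no claim about stability. The $o(1)$ terms decay slowly, so the constructions establish the asymptotic optimum rather than a gain at practical dimensions. For masks with zero entries, the leading constant in Theorem IV.5 is determined only up to the interval $[\frac1{k-1},\frac1{k-2}]$.
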